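# Optimal Approximation Schemes for Multi-Product Pricing with a Price Ladder

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices $n$ products, in a prescribed price order, for $m$ unit-demand consumers with known budgets. Aggarwal, Feder, Motwani and Zhu gave a $(1+\varepsilon)$-approximation to the optimal revenue in time $n^{O((1/\varepsilon)\log(1/\varepsilon))}m^2$. Their scheme covers the Max-Buying model and, when budgets are consistent with rankings, the Rank-Buying model. For the same models we give a deterministic scheme running in time $2^{O(1/\varepsilon)}\,nm\,\mathrm{polylog}(nm)$. When products have limited copies and the seller chooses the allocation, we obtain ratio $1+\varepsilon$ in time $2^{O((1/\varepsilon)\log(1/\varepsilon))}\mathrm{poly}(n,m)$. Assuming the Gap Exponential Time Hypothesis, the dependence on $\varepsilon$ in both bounds is optimal up to the constant in the exponent.

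## 1 Introduction

A company that has collected the budgets and preferences of its customers can optimize its prices directly against these data, without first fitting a demand function. This non-parametric approach is due to Rusmevichientong, Van Roy and Glynn [8]. The order of the prices is often settled beforehand: a premium model, for example, should not cost less than a basic one. We ask how quickly nearly optimal prices can be found once this order is given.

There are $n$ products and $m$ consumers, and consumer $j$ has a budget $b_{ij}\ge0$ for product $i$. A *pricing* is a vector that satisfies the *Price-Ladder* (PL) constraint $P_1\ge\dots\ge P_n\ge0$. Consumer $j$ can *afford* product $i$ if $P_i\le b_{ij}$, and she buys at most one product. The goal is to maximize revenue, and $\mathrm{OPT}$ denotes the optimum. We consider three models studied by Aggarwal, Feder, Motwani and Zhu [1].

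1. In *Max-Buying*, each consumer takes her most expensive affordable product.

2. In *Rank-Buying*, she takes her favorite affordable product according to her own ranking. As in [1], we always assume that budgets are *consistent* with rankings: if $j$ prefers $i$ to $i'$, then $b_{ij}\ge b_{i'j}$.

3. In *Max-Buying with Limited-Copies*, product $i$ has $N_i\ge1$ copies. The revenue of a pricing is that of the best allocation of copies to consumers who can afford them.

The main theorem of [1] is a PTAS for the first two models. Its running time has exponent $\Theta((1/\varepsilon)\log(1/\varepsilon))$ in $n$, and we know of no faster published scheme. Briest and Krysta [2] proved that Max-Buying with Price-Ladder is strongly NP-hard. This excludes an FPTAS unless P = NP, but leaves open whether the exponent of $n$ must grow. For Limited-Copies, [1] gives a 4-approximation. Fernandes and Schouery [5] improved the ratio to $2+\varepsilon$ and asked whether a PTAS exists. In a related model, with utility-maximizing consumers who agree on the order of the products, Chawla, Rezvan, Teng and Tzamos [3] gave a PTAS whose exponent also depends on $\varepsilon$.

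We give schemes whose polynomial factor is independent of $\varepsilon$, and matching lower bounds under the Gap Exponential Time Hypothesis (Gap-ETH) [4, 6]. In the table, $|I|$ is the input length.

| Model | Earlier result | Time for ratio $1+\varepsilon$ | Time excluded by Gap-ETH |
|---|---|---|---|
| PL & Rank/Max-Buying | ratio $1+\varepsilon$ in time $n^{O(\frac1\varepsilon\log\frac1\varepsilon)}m^2$ [1] | $2^{O(1/\varepsilon)}nm\log^5(2nm)$ (Theorem 1) | $2^{o(1/\varepsilon)}\lvert I\rvert^{O(1)}$ (Theorem 2) |
| PL & Max-Buying & Limited-Copies | ratio $2+\varepsilon$ [5] | $2^{O(\frac1\varepsilon\log\frac1\varepsilon)}\mathrm{poly}(n,m)$ (Theorem 3) | $2^{o(\frac1\varepsilon\log\frac1\varepsilon)}\lvert I\rvert^{O(1)}$ (Theorem 4) |

Several ingredients come from earlier work. The price grid and the dynamic program over a sliding window of prices are from [1]. Appendix A of [1] guesses how many consumers pay each price and then assigns prices greedily, in super-polynomial time; our Lemma 2 develops this idea. Evaluating a group of price levels by weighted matching is from [5]. Our reductions, like the NP-hardness proof in [2], encode a Boolean variable by two nearby prices of one product.

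The algorithms rest on two further steps. First, within a range of prices of ratio two, it suffices to try $2^{O(1/\varepsilon)}\log(2m)$ price patterns from each starting product. Remembering the patterns of the last $\log(1/\varepsilon)+O(1)$ ranges gives Theorem 3.

Second, with unlimited copies, older ranges can be remembered with geometrically fewer bits. A coarse record rounds old prices down, so it wrongly marks some consumers as already served. If there were many such consumers, actually charging the rounded prices would earn more than $\mathrm{OPT}$. This removes the logarithm from the exponent. Theorem 4 shows that, under Gap-ETH, it cannot be removed with limited copies.

Section 2 gives the algorithm and the negative result for unlimited copies. Section 3 does the same for limited copies, and Section 4 lists open problems.

Throughout, logarithms are binary and $0<\varepsilon\le1/2$. Running times of algorithms count arithmetic operations and comparisons, all on numbers of polynomial length. We do not optimize constants.

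## 2 Rank/Max-Buying with Price-Ladder

By the following reduction, it is enough to design an algorithm for Max-Buying.

**Lemma 1** ([1, Lemma 1]). *A Rank-Buying instance with consistent budgets can be converted in time $O(nm)$ to a Max-Buying instance in which every pricing has the same revenue.*

**Proof.** Replace $b_{i'j}$ by zero whenever $j$ prefers some $i>i'$ to $i'$. This takes one scan per consumer.

Suppose that $j$ buys $i^*$ under Rank-Buying. Her budget for $i^*$ is kept, since a preferred product $i>i^*$ would satisfy $P_i\le P_{i^*}\le b_{i^*j}\le b_{ij}$. Her budget for every affordable $i'<i^*$ becomes zero. Hence she pays $P_{i^*}$ in the new instance too. If she can afford nothing, she pays nothing in either instance. $\square$

### 2.1 A Small Family of Pricings

Everything in this subsection holds with limited copies. Unlimited copies are the case $N_i=m$.

An *offer* is a product together with a price, and a *menu* is a set of offers with distinct products. We regard pricings as menus. For $u\le v$, let $\langle u,v;p\rangle$ be the menu offering products $u+1,\dots,v$ at price $p$. For a menu $S$, define:

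- $S^{\ge p}$, the set of its offers priced at least $p$;
- $A(S)$, the set of consumers who can afford one of its offers;
- $f(S)$, the largest number of consumers that can be served from $S$ simultaneously;
- $\mathrm{Rev}(S)$, the largest revenue of an allocation from $S$.

With unlimited copies, $f(S)=|A(S)|$.

The function $f$ is *monotone*: adding offers or lowering prices does not decrease it. For a fixed menu, the sets of copies that can be sold simultaneously form a transversal matroid, and $f$ gives the rank of the copies in a submenu. Thus $f$ is submodular, and in particular subadditive, on the submenus of any menu. The matroid greedy algorithm gives
$$\mathrm{Rev}(S)=\int_0^\infty f(S^{\ge p})\,dp.\tag{1}$$

**The grid.** Let $k=2^D$ with $D\ge4$; we will take $k=\Theta(1/\varepsilon)$. Let $B=\max_{i,j}b_{ij}$, which we may assume is positive. Put $q_r=B/2^r$ and $R=\lceil\log(mk)\rceil$. Since $\mathrm{OPT}\ge B$,
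$$\sum_{r\ge1}q_r\le \mathrm{OPT}\qquad\text{and}\qquad mq_R\le \mathrm{OPT}/k.$$
For $1\le r\le R$, *band* $r$ consists of the prices
$$p_{(r-1)k+t}=q_r(2-t/k),\qquad t=1,\dots,k.$$
They lie in $[q_r,2q_r)$. Set $p_{Rk+1}=0$. A *grid pricing* uses only $p_1,\dots,p_{Rk+1}$.

Restricting the integral in (1) to the intervals $(q_r/2,q_r]$ shows that every pricing $P$ satisfies
$$\sum_{r=1}^Rq_rf(P^{\ge q_r})\le2\,\mathrm{Rev}(P)\le2\,\mathrm{OPT}.\tag{2}$$
Given $0=u_0\le u_1\le\dots\le u_R\le n$, apply this to the pricing that charges $q_r$ on $(u_{r-1},u_r]$ and zero after $u_R$. We obtain
$$\sum_{r=1}^Rq_r\,f\langle u_{r-1},u_r;q_r\rangle\le2\,\mathrm{OPT}.\tag{3}$$

**Blocks.** A *block* is specified by a band $r$, a *start* $a\in\{0,\dots,n\}$, a number of *steps* $T$ dividing $k$, a *scale* $M>0$, and a *code*. The code is a sequence of integers $0\le c_1\le\dots\le c_T\le T$, so there are $\binom{2T}{T}\le4^T$ codes.

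Put $\pi_t=q_r(2-t/T)$, $z_0=a$ and $S_0=\emptyset$. For $t=1,\dots,T$, let $z_t\in\{z_{t-1},\dots,n\}$ be smallest such that
$$S_t=S_{t-1}\cup\langle z_{t-1},z_t;\pi_t\rangle\quad\text{satisfies}\quad f(S_t)\ge c_tM/T.$$
If some $z_t$ does not exist, the specification is discarded. Otherwise the block has menu $S_T$ and *end* $z_T$. We use the same symbol for a block and its menu.

**Lemma 2.** *Fix $r,a,T$ and integers $a\le y_1\le\dots\le y_T\le n$. Let $M>0$ satisfy $M\ge f\langle a,y_T;q_r\rangle$. Then some code gives a block such that, for all $t$,*
$$z_t\le y_t\qquad\text{and}\qquad f(S_t\cup\langle z_t,y_t;\pi_t\rangle)<f(S_t)+M/T.$$

**Proof.** Inductively, $z_{t-1}\le y_t$. Let $F=f(S_{t-1}\cup\langle z_{t-1},y_t;\pi_t\rangle)$ and choose $c_t=\lfloor FT/M\rfloor$. Monotonicity gives $F\le M$, so $c_t\le T$. For $t>1$ it also gives $F\ge f(S_{t-1})\ge c_{t-1}M/T$, so $c_t\ge c_{t-1}$.

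The position $y_t$ meets the threshold $c_tM/T$. Hence $z_t$ exists and is at most $y_t$. Finally,
$$f(S_t\cup\langle z_t,y_t;\pi_t\rangle)=F<(c_t+1)M/T\le f(S_t)+M/T.\qquad\square$$

Let $\mathcal C(r,a)$ be the family of blocks in band $r$ with start $a$ and $k$ steps whose scale is a power of two in $[1,2m]$. Then
$$|\mathcal C(r,a)|\le4^k(\log m+2).$$
A pricing is *canonical* if it consists of blocks $C_r\in\mathcal C(r,a_{r-1})$ for $r=1,\dots,R$, where $a_0=0$ and $a_r$ is the end of $C_r$. Products after $a_R$ have price zero.

**Lemma 3.** *Some canonical pricing has revenue at least $(1-38/k)\mathrm{OPT}$.*

**Proof.** Cap the prices of an optimal pricing at $B$, and round them down to the grid. A price of at least $q_R$ loses at most a fraction $1/k$. Sales at smaller prices contribute at most $mq_R$ in total. The resulting grid pricing $Y$ therefore has revenue at least $(1-2/k)\mathrm{OPT}$. Let $y_l$ be the number of products that $Y$ prices at least $p_l$.

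We build a canonical pricing $P$ one band at a time, maintaining $a_r\le y_{rk}$. Put $F_r=f\langle a_{r-1},y_{rk};q_r\rangle$, and let $M_r$ be the least power of two that is at least $\max(F_r,1)$. Obtain $C_r$ from Lemma 2 with start $a_{r-1}$, scale $M_r$, and targets $y_{(r-1)k+1},\dots,y_{rk}$.

Consider a level $l=(r-1)k+t$, and let $z_t,S_t$ refer to $C_r$. The menu $P^{\ge p_l}\cup\langle z_t,y_l;p_l\rangle$ offers products $1,\dots,y_l$ at prices no higher than those of $Y$. Since $S_t\subseteq P^{\ge p_l}$, monotonicity, submodularity and Lemma 2 give
$$f(Y^{\ge p_l})\le f(P^{\ge p_l}\cup\langle z_t,y_l;p_l\rangle)\le f(P^{\ge p_l})+M_r/k.$$
The differences $p_l-p_{l+1}$ over band $r$ sum to at most $2q_r$. By (1),
$$\mathrm{Rev}(Y)-\mathrm{Rev}(P)\le\frac2k\sum_rq_rM_r.$$

It remains to bound the scales. Let $G_r=f\langle a_{r-1},a_r;q_r\rangle$. By subadditivity and Lemma 2 with $t=k$,
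$$F_r\le G_r+f\langle a_r,y_{rk};q_r\rangle\le G_r+f(C_r)+M_r/k\le2G_r+M_r/k.$$
Since $M_r\le2F_r+1$ and $k\ge4$, this gives $M_r\le8G_r+2$. Now (3) yields $\sum_rq_rM_r\le18\,\mathrm{OPT}$, and the lemma follows. $\square$

### 2.2 An Algorithm for Max-Buying with Price-Ladder

For the rest of Section 2, copies are unlimited. To evaluate the next block, a dynamic program needs to know which consumers have already bought. We approximate this set by a member of a small family.

**Summaries.** Fix $1\le r<R$ and $0\le a\le n$. The *window* consists of the bands $r-d$ with $0\le d<\min(D,r)$. Define
$$\Phi_{r,a}(u)=\sum_{p\text{ in a band of the window}}|A\langle u,a;p\rangle|,\qquad 0\le u\le a.$$
This function is nonincreasing in $u$. A band at distance $d$ will be recorded with $T_d=k/2^{\lfloor d/2\rfloor}$ steps. These numbers satisfy
$$\sum_dT_d\le4k,\qquad\sum_d\frac{2^{-d}}{T_d}\le\frac3k.\tag{4}$$

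A *summary* for $(r,a)$ is formed as follows. Choose a power of two $M\in[1,2m]$ and put $\delta=M/k^3$. For each band $r-d$ of the window, choose a block $S^d$ in that band with $T_d$ steps and any code, subject to two conditions:

- its start is $\max\{u\le a:\Phi_{r,a}(u)\ge h\delta\}$, for an integer $h\in[0,k^5]$ that makes this set nonempty;
- its scale is $g\delta$, for an integer $g\in[1,k^3]$.

Both $h$ and $g$ may depend on $d$, and the blocks need not fit together. The summary is the set of consumers $\bigcup_dA(S^d)$.

Let $\mathcal V(r,a)$ be the family of summaries, and put $\mathcal V(0,a)=\{\emptyset\}$. By (4), the number of choices in this construction is at most
$$(\log m+2)\,\bigl((k^5+1)k^3\bigr)^D\,4^{4k}=2^{O(k)}\log(2m).$$

**Lemma 4.** *Let $P$ be a grid pricing with $\mathrm{Rev}(P)\ge(1-38/k)\mathrm{OPT}$. Let $a_r$ be the number of products priced at least $q_r$, and let $U_r=A(P^{\ge q_r})$. Then there are summaries $V_r\in\mathcal V(r,a_r)$ such that*
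$$\sum_{r=1}^{R-1}q_r\bigl(|U_r\setminus V_r|+|V_r\setminus U_{r+1}|\bigr)\le\frac{540}{k}\mathrm{OPT}.$$

**Proof.** For $r\le0$ we have $a_r=0$ and $U_r=\emptyset$. Throughout the proof, $1\le r<R$, and pairs $(r,d)$ satisfy $0\le d<\min(D,r)$.

*Choice of the summaries.* Let $W_r=|A\langle a_{r-D},a_r;q_r\rangle|$. Let $M_r$ be the least power of two that is at least $\max(W_r,1)$, and put $\delta_r=M_r/k^3$. Applying (3) separately to each residue class of $r$ modulo $D$ gives $\sum_rq_rW_r\le2D\,\mathrm{OPT}$. Hence
$$\sum_rq_r\delta_r\le\frac{4D+1}{k^3}\mathrm{OPT}\le\frac2{k^2}\mathrm{OPT}.\tag{5}$$

Fix $(r,d)$, and write $s=r-d$, $T=T_d$ and $\Phi=\Phi_{r,a_r}$. Take $h=\lfloor\Phi(a_{s-1})/\delta_r\rfloor$. This is allowed because $\Phi(a_{s-1})\le kDW_r\le k^5\delta_r$. The corresponding start $\lambda$ satisfies
$$a_{s-1}\le\lambda\le a_r,\qquad\Phi(a_{s-1})-\Phi(\lambda)<\delta_r.\tag{6}$$

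Let $G_s=|A\langle a_{s-1},a_s;q_s\rangle|$. As the scale $\mu_{r,d}$, take the least positive multiple of $\delta_r$ that is at least $G_s$. This is allowed because $G_s\le W_r\le k^3\delta_r$. We have $\mu_{r,d}\le G_s+\delta_r$ and $q_s\le kq_r$. Thus, for each fixed $d$, (3) and (5) give
$$\sum_rq_{r-d}\,\mu_{r,d}\le3\,\mathrm{OPT}.\tag{7}$$

If $\lambda\ge a_s$, let $S^{r,d}$ be the empty block given by the zero code. Otherwise obtain $S^{r,d}$ from Lemma 2 with targets
$$y_t=\max\bigl(\lambda,\ |\{i:P_i\ge\pi_t\}|\bigr),\qquad\pi_t=q_s(2-t/T).$$
The lemma applies because $y_T=a_s$ and $f\langle\lambda,a_s;q_s\rangle\le G_s$. In this case, also define
$$\widehat S^{r,d}=S^{r,d}\cup\langle z_T,a_s;q_s\rangle.$$
Since $z_t\le y_t$, this menu offers each product $i\in(\lambda,a_s]$ at a price in $[q_s,P_i]$.

We set $V_r=\bigcup_dA(S^{r,d})$.

*Consumers missing from a summary.* Let $j\in U_r\setminus V_r$. Let $i$ be the **last** product among $1,\dots,a_r$ that she can afford under $P$. If $i\le a_{r-D}$, then $j\in U_{r-D}$. Otherwise $P_i$ lies in a band $s=r-d$ of the window. With $\lambda$ the start chosen for $(r,d)$, there are two cases.

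- Suppose $i\le\lambda$. Every product in $(\lambda,a_r]$ costs at most $P_i$ and is unaffordable to $j$, so her budget for it is below $P_i$. Hence $j\in A\langle a_{s-1},a_r;P_i\rangle\setminus A\langle\lambda,a_r;P_i\rangle$, and she contributes at least one to the difference in (6). There are at most $\delta_r$ such consumers.

- Suppose $i>\lambda$. Then $j\in A(\widehat S^{r,d})\setminus A(S^{r,d})$. By Lemma 2, there are at most $\mu_{r,d}/T_d$ such consumers.

Therefore
$$|U_r\setminus V_r|\le|U_{r-D}|+D\delta_r+\sum_d\mu_{r,d}/T_d.$$
Multiply by $q_r$ and sum over $r$. Use $q_r=q_{r-D}/k$ and (2) for the first term, (5) for the second, and (7) and (4) for the third. This gives
$$\sum_rq_r|U_r\setminus V_r|\le\frac{2+1+9}{k}\mathrm{OPT}=\frac{12}{k}\mathrm{OPT}.\tag{8}$$

*Consumers wrongly included in a summary.* Fix $d$, and write $T=T_d$. Form $Q$ from $P$ by substituting the prices of $\widehat S^{r,d}$, for every $r$ for which this menu is defined. Different values of $r$ affect different bands. In band $s=r-d$, the substitution lowers a suffix of the products to nonincreasing prices of at least $q_s$. Thus $Q$ respects the ladder, and $\mathrm{Rev}(Q)\le\mathrm{OPT}$.

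We first bound the total decrease in payments from $P$ to $Q$. Suppose that $j$ buys product $i$ in band $s=r-d$ under $P$, and pays $w<P_i$ under $Q$. She can still afford $i$, so $q_s\le Q_i\le w$. In particular the price of $i$ has changed, so $i\in(\lambda,a_s]$. There are at most $G_s\le\mu_{r,d}$ such consumers for this band.

The prices $\pi_t$ are all the multiples of $q_s/T$ in $[q_s,2q_s)$. Consequently,
$$P_i-w\le\frac{q_s}{T}\Bigl(1+|\{t:w<\pi_t\le P_i\}|\Bigr).$$
Consider an index $t$ counted on the right, and let $z_t,S_t$ refer to $S^{r,d}$. Since $Q_i<\pi_t\le P_i$, we have $z_t<i\le y_t$. Since $S_t\subseteq Q^{\ge\pi_t}$ and $w<\pi_t$, we have $j\notin A(S_t)$. Thus
$$j\in A(S_t\cup\langle z_t,y_t;\pi_t\rangle)\setminus A(S_t).$$
By Lemma 2, each $t$ is counted for at most $\mu_{r,d}/T$ consumers. The decreases for band $s$ therefore total at most $2q_s\mu_{r,d}/T$. By (7), all decreases total at most $6\,\mathrm{OPT}/T$.

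Since $\mathrm{Rev}(Q)-\mathrm{Rev}(P)\le38\,\mathrm{OPT}/k$ and $T\le k$, the increases in payments total at most $44\,\mathrm{OPT}/T$.

For $s=r-d$, put $E^d_s=A(S^{r,d})\setminus U_{s+1}$. A consumer in $E_s^d$ pays at least $q_s$ under $Q$ and less than $q_s/2$ under $P$. If $s$ is the least index with $j\in E^d_s$, then her payment increases by at least $q_s/2$, while she contributes at most $2q_s$ to $\sum_{s'}q_{s'}|E^d_{s'}|$. It follows that
$$\sum_sq_s|E_s^d|\le176\,\mathrm{OPT}/T_d.$$

Finally, $V_r\setminus U_{r+1}\subseteq\bigcup_dE^d_{r-d}$, because the sets $U_s$ increase with $s$. By (4),
$$\sum_rq_r|V_r\setminus U_{r+1}|\le\sum_d2^{-d}\,\frac{176\,\mathrm{OPT}}{T_d}\le\frac{528}{k}\mathrm{OPT}.$$
Adding (8) proves the lemma. $\square$

**The dynamic program.** We build a directed graph with layers $0,\dots,R$. A node in layer $r\ge1$ is a triple $(a,C,V)$ with $C\in\mathcal C(r,a)$ and $V\in\mathcal V(r-1,a)$. Its start and end are those of $C$, and its *marked set* is $X=V\cup A(C)$. Layer 0 has one node, with end 0 and an empty marked set.

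A node in layer $r-1$ has an arc to every node in layer $r$ that starts where it ends. Let $X$ and $X'$ be their respective marked sets, and let $C$ be the block of the second node. Write $\mathrm{pay}_j(C)$ for the highest price of an offer in $C$ that $j$ can afford, or zero if there is none. The arc has weight
$$\sum_{j\notin X}\mathrm{pay}_j(C)\;-\;q_r\,|X\setminus X'|.$$
Thus we credit sales to unmarked consumers, and charge $q_r$ for each consumer who loses her mark. This charge makes any consistency condition between successive summaries unnecessary.

The blocks on a path from layer 0 to layer $R$ form a canonical pricing. The algorithm returns the pricing of a maximum-weight such path.

**Theorem 1.** *Max-Buying with Price-Ladder, and Rank-Buying with Price-Ladder and consistent budgets, can be approximated within $1+\varepsilon$ in deterministic time $2^{O(1/\varepsilon)}\,nm\log^5(2nm)$.*

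**Proof.** We first show that the weight of any path is at most the revenue of its pricing. Let $X_0,\dots,X_R$ be its marked sets. Suppose that consumer $j$ yields successive positive credits in layers $r<r'$. Then $j\in X_r$ and $j\notin X_{r'-1}$, so she loses her mark in some layer $t$ with $r<t<r'$. The charge there is $q_t\ge2q_{r'}$, which covers the credit in layer $r'$. Her net contribution is therefore at most her first positive credit, if she has one, and this is at most her actual payment.

Next we exhibit a path of large weight. Let $P$ be the pricing of Lemma 3, with blocks $C_r$. Take $V_r$ from Lemma 4, and put $V_0=\emptyset$. The nodes $(a_{r-1},C_r,V_{r-1})$ form a path with marked sets $X_r=V_{r-1}\cup A(C_r)$.

Let $e_r=|X_r\,\triangle\,U_r|$, so $e_0=0$. Since $U_r=U_{r-1}\cup A(C_r)$,
$$e_r\le|U_{r-1}\setminus V_{r-1}|+|V_{r-1}\setminus U_r|.$$
Lemma 4 and $q_r=q_{r-1}/2$ give $\sum_rq_re_r\le270\,\mathrm{OPT}/k$.

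The true revenue from band $r$ is $\sum_{j\notin U_{r-1}}\mathrm{pay}_j(C_r)$. The credit in layer $r$ falls short of this by at most $2q_re_{r-1}$. Since $U_{r-1}\subseteq U_r$, the charge is at most $q_r(e_{r-1}+e_r)$. The path therefore has weight at least
$$\mathrm{Rev}(P)-\frac52\sum_rq_re_r\ge\Bigl(1-\frac{713}{k}\Bigr)\mathrm{OPT}.$$
Taking $k$ to be the least power of two that is at least $1426/\varepsilon$ gives ratio $1+\varepsilon$.

For the running time, build a range-maximum table for each consumer's budgets, in total time $O(nm\log(2n))$. Any set $A\langle u,v;p\rangle$ can then be computed in time $O(m)$. The positions $z_t$ and the starts used in summaries are found by binary search. Hence each specification of a node takes time $k^{O(1)}m\log(2n)$ to evaluate.

There are $2^{O(k)}n\log^3(2m)$ such specifications over all layers. Each node has $2^{O(k)}\log^2(2m)$ outgoing arcs, and each weight takes time $O(m)$. A longest-path computation in this acyclic graph gives the stated bound. Lemma 1 handles Rank-Buying. $\square$

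### 2.3 Negative Result for Rank/Max-Buying with Price-Ladder

Gap-ETH [4, 6] asserts that there are positive constants $c_0,\eta,\kappa$ with the following property. For 3-CNF formulas with $N$ variables and at most $\kappa N$ clauses, no $O(2^{c_0N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

The reductions of Papadimitriou and Yannakakis [7], from MAX-3SAT through bounded-occurrence MAX-3SAT to bounded-degree independent set, have linear size and preserve a constant gap. They give the following standard consequence, in which $\alpha(G)$ is the independence number.

**Fact 1.** *Assuming Gap-ETH, there are constants $\Delta\ge3$ and $\gamma,c_1\in(0,1)$ such that no $O(2^{c_1\nu})$-time algorithm estimates $\alpha(G)$ within additive error $\gamma\nu$ on graphs with $\nu$ vertices and maximum degree at most $\Delta$.*

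For a vertex set $Z$, let $e(Z)$ be the number of edges inside $Z$. Deleting an endpoint of each such edge shows that
$$|Z|-e(Z)\le\alpha(G),\tag{9}$$
with equality when $Z$ is a maximum independent set.

**Theorem 2.** *Assuming Gap-ETH, there is a constant $c>0$ such that neither problem of Theorem 1 has an approximation scheme running in time $2^{c/\varepsilon}|I|^{O(1)}$. This holds even if every consumer has at most two nonzero budgets.*

**Proof.** Let $G$ be a graph as in Fact 1, on vertices $1,\dots,\nu$. Create one product per vertex, and put $\ell_i=2\nu-i$. There are two kinds of consumers.

- For each edge $ii'$ with $i<i'$, one consumer has budget $\ell_i$ for $i$ and budget $\ell_{i'}$ for $i'$.
- For each vertex $i$, there are $w_i=\nu+\sum_{i'>i,\ ii'\in E(G)}(i'-i)$ consumers with budget $\ell_i+1$ for $i$.

All other budgets are zero.

Given any pricing, replace $P_i$ by $\ell_i$ if $P_i\le\ell_i$, and by $\ell_i+1$ otherwise. Every sale at a positive price remains affordable, at a price no lower than before. Moreover, every vector $P_i=\ell_i+x_i$ with $x\in\{0,1\}^\nu$ respects the ladder. It suffices to optimize over these vectors.

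The consumer of edge $ii'$ pays
$$(1-x_i)\ell_i+x_i(1-x_{i'})\ell_{i'}=\ell_i-(i'-i)x_i-\ell_{i'}x_ix_{i'}.$$
The consumers of vertex $i$ pay $w_i(\ell_i+x_i)$ in total. With $K=\sum_iw_i\ell_i+\sum_{ii'\in E(G),\,i<i'}\ell_i$, the revenue is
$$K+\nu\sum_ix_i-\sum_{ii'\in E(G),\ i<i'}\ell_{i'}x_ix_{i'}.$$
Since $\ell_{i'}\ge\nu$, (9) gives $\mathrm{OPT}=K+\nu\,\alpha(G)$.

There are at most $(2\Delta+1)\nu^2$ consumers, and all budgets are at most $2\nu$. Thus $\mathrm{OPT}\le(4\Delta+2)\nu^3$. For $\varepsilon=\gamma/((4\Delta+2)\nu)$, the revenue of a $(1+\varepsilon)$-approximate pricing determines $\alpha(G)$ within $\gamma\nu$. The instance has size polynomial in $\nu$, so a sufficiently small $c$ would contradict Fact 1.

For Rank-Buying, let each consumer rank the products by decreasing budget. Her products with nonzero budgets then appear in ladder order, so all payments are unchanged. $\square$

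## 3 The Limited-Copies Model

With limited copies, lowering the price of an expensive product can attract a substitute buyer and release the original buyer for another product. Recording who has bought is then no longer sufficient. We record the recent blocks exactly, and then show that, under Gap-ETH, the larger exponent is necessary.

### 3.1 An Algorithm for Max-Buying with Limited-Copies

We again use a graph with layers $0,\dots,R$. A node in layer $r$ is a sequence of blocks from the families $\mathcal C(s,\cdot)$, one for each band $s$ from $\max(1,r-D+1)$ to $r$. Each block starts where the previous one ends. Layer 0 consists of the empty sequence, with end 0.

Consider a node in layer $r-1$ that ends at $a$, and let $W$ be the union of its blocks. It has one outgoing arc for each $C\in\mathcal C(r,a)$. The arc appends $C$, and drops the oldest block if $r>D$. Its weight is
$$\mathrm{Rev}(W\cup C)-\mathrm{Rev}(W),$$
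which is found by two weighted bipartite matching computations. (We may assume $N_i\le m$.)

Paths from layer 0 to layer $R$ give exactly the canonical pricings. The algorithm returns the pricing of a maximum-weight path, together with an optimal allocation for it.

**Theorem 3.** *Max-Buying with Price-Ladder and Limited-Copies can be approximated within $1+\varepsilon$ in deterministic time $2^{O((1/\varepsilon)\log(1/\varepsilon))}\mathrm{poly}(n,m)$, where the polynomial does not depend on $\varepsilon$.*

**Proof.** Fix a path with pricing $P$, and consider its arc into layer $r$. Let $Y=P^{\ge q_{r-D-1}}$ be the union of the blocks preceding $W$; it is empty if $r\le D+1$. The true increase in revenue from the new block $C$ is $\mathrm{Rev}(Y\cup W\cup C)-\mathrm{Rev}(Y\cup W)$. These increases sum to $\mathrm{Rev}(P)$.

All prices in $Y\cup W$ are at least $2q_r$, and all prices in $C$ are smaller. By (1), the arc weight minus the true increase is
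$$\int_0^{2q_r}\Bigl(\bigl[f(W\cup C^{\ge p})-f(W)\bigr]-\bigl[f(Y\cup W\cup C^{\ge p})-f(Y\cup W)\bigr]\Bigr)\,dp.$$
The integrand is nonnegative by submodularity. By monotonicity and subadditivity, it is at most $f(Y\cup W)-f(W)\le f(Y)$. Since $2q_r=q_{r-D-1}/k$, summing over $r$ and applying (2) gives
$$\mathrm{Rev}(P)\le\text{weight of the path}\le(1+2/k)\,\mathrm{Rev}(P).$$
By Lemma 3, the output has revenue at least $(1-40/k)\mathrm{OPT}$. We take $k$ to be the least power of two that is at least $80/\varepsilon$.

The number of nodes and arcs is $O\bigl(Rn\,(4^k(\log m+2))^{D+1}\bigr)$. The inequality $xy\le x^2+y^2$ gives
$$(\log m+2)^{D+1}\le2^{(D+1)^2}\,2^{(\log(\log m+2))^2}=2^{O(\log^2k)}\cdot O(m).$$
The total time is therefore $2^{O(k\log k)}\mathrm{poly}(n,m)$. $\square$

Suppose instead that consumers arrive in an arbitrary order, and each takes the most expensive affordable product still in stock. By [1, Lemma 2], any pricing then earns at least half the revenue of its best allocation. Theorem 3 thus also gives a $(2+\varepsilon)$-approximation in this online setting, compared with $4+\varepsilon$ in [5].

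### 3.2 Negative Result for Max-Buying with Limited-Copies

Theorem 2 places $\Theta(1/\varepsilon)$ vertices in one range of prices of ratio two. Substitute buyers allow us to fill $\Theta(\log(1/\varepsilon))$ such ranges and make them all interact.

**Theorem 4.** *Assuming Gap-ETH, there is a constant $c>0$ such that Max-Buying with Price-Ladder and Limited-Copies has no approximation scheme running in time $2^{(c/\varepsilon)\log(1/\varepsilon)}|I|^{O(1)}$. This holds even if every consumer has at most two nonzero budgets.*

**Proof.** Take a sufficiently large graph as in Fact 1. Add isolated vertices until its order is $\nu=H4^H$ for an integer $H$. This increases the order by a factor of at most 8, so it suffices to estimate the independence number of the padded graph $G$ within $\gamma\nu/8$. We may assume $2^H\ge\Delta$. Put $k=4^H$.

Label the vertices by pairs $u=(h,t)$ with $0\le h<H$ and $k\le t<2k$. Define
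$$\ell_u=t\,2^h,\qquad\ell_u^+=(t+1)2^h,\qquad N_u=k/2^h.$$
The intervals $[\ell_u,\ell_u^+]$ have disjoint interiors and lie in $[k,\infty)$. Also, $N_u\ge\Delta$ and $N_u(\ell_u^+-\ell_u)=k$.

Create a product with $N_u$ copies for each vertex $u$, and a product with one copy for each edge. The ladder lists the vertex products by decreasing $\ell_u$, followed by the edge products. Each vertex $u$ has the following consumers.

- There are $N_u$ *regular* consumers with budget $\ell_u^+$ for $u$. For each edge at $u$, a different one of them also has budget $k$ for the product of that edge.
- There are $\Delta$ *reserve* consumers with budget $\ell_u$ for $u$.

All other budgets are zero. Let $K=\sum_uN_u\ell_u+k|E(G)|$. We claim that $\mathrm{OPT}=K+k\,\alpha(G)$.

For the upper bound, discard sales at price zero. As in Theorem 2, we may then assume that every edge product costs $k$ and every vertex product $u$ costs $\ell_u$ or $\ell_u^+$. All such choices respect the ladder. Let $Z$ be the set of vertices with the higher price. Selling every copy would earn $K+k|Z|$.

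Consider an edge with both endpoints in $Z$. Either its product is unsold, or it is sold to a regular consumer of an endpoint $u\in Z$. Only the $N_u$ regular consumers can afford $u$, so each one who buys an edge product leaves a further copy of $u$ unsold. At least $e(Z)$ copies are therefore unsold, each priced at least $k$. By (9), the revenue is at most
$$K+k(|Z|-e(Z))\le K+k\,\alpha(G).$$

For the lower bound, let $Z$ be a maximum independent set, and use the corresponding prices. Sell each edge product to the interested regular consumer of an endpoint $u\notin Z$, and let a reserve consumer take her copy of $u$. All other regular consumers buy their vertex products. Every copy is sold, which proves the claim.

Since $N_u\ell_u^+\le2k^2$ and $\Delta\le k$, we have $\mathrm{OPT}\le3k^2\nu$. For $\varepsilon=\gamma/(24k)$, a $(1+\varepsilon)$-approximation therefore determines $\alpha(G)$ within $\gamma\nu/8$. The instance has size polynomial in $\nu$, and
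$$(1/\varepsilon)\log(1/\varepsilon)=\Theta(kH)=\Theta(\nu).$$
A sufficiently small $c$ would contradict Fact 1. $\square$

## 4 Conclusion and Open Problems

Under Gap-ETH, and up to polynomial factors in the input length, approximating Max-Buying with Price-Ladder within $1+\varepsilon$ takes time $2^{\Theta(1/\varepsilon)}$ with unlimited copies and $2^{\Theta((1/\varepsilon)\log(1/\varepsilon))}$ with limited copies. The first bound also holds for Rank-Buying with consistent budgets. For fixed $\varepsilon$, the unlimited-copies scheme is nearly linear in the size of the budget matrix.

The constants in our exponents are large, and a practical algorithm would need much smaller ones. For sparse instances, we do not know whether the factor $nm$ in Theorem 1 can be replaced by $n+m$ plus the number of nonzero budgets. It is also open whether the ordinary Exponential Time Hypothesis suffices for Theorems 2 and 4. Finally, our rounding bounds losses relative to prices rather than margins, so it does not address the profit-maximization question raised in [1].
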